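# A TOPOLOGICAL LYUSTERNIK THEOREM FOR LOCALLY LIPSCHITZ CONSTRAINTS IN SPACES OF INFINITE OR LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell$ locally Lipschitz equations on a Banach space $X$ whose Clarke generalized gradients are linearly independent at a point. No differentiability is assumed. If $X$ is infinite-dimensional, we prove that a local homeomorphic change of variables makes the equations linear, and that the resulting product structure can be chosen to satisfy Lyusternik's distance estimate. The linearization also holds when $2^{\ell-1}+5\le\dim X<\infty$. We then consider multiobjective programs with $\ell$ equality constraints, a closed convex constraint set with nonempty interior, and $\dim X\ge 2^\ell+5$. For these we characterize topologically the constraint qualification (CQI) and, under (CQI), the existence of multipliers that are positive for all objectives.

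*Mathematics Subject Classification:* 90C46, 90C29, 49J52, 57N20.
*Keywords:* constraint qualification, Clarke's generalized gradient, Lyusternik theorem, topological manifold, positive multipliers.

## 1. Introduction

For smooth equality constraints, the classical constraint qualification yields more than Lagrange multipliers. It implies that the constraints are linear in suitable local coordinates. The feasible set is therefore a manifold, and small changes of the right-hand side do not alter its local shape.

Luu [15] studies multiobjective programs with locally Lipschitz data on a Banach space. He shows that a qualification (CQI), expressed by Clarke's generalized gradients, gives multipliers that are positive for all objectives. His result relating (CQI) to the geometry of the constraint sets [15, Theorem 4.1] assumes, however, that the equality constraints are continuously differentiable. This leaves the question of what (CQI) means geometrically when they are only Lipschitz.

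Several parts of the smooth theory are known to survive under a rank condition on generalized derivatives. Pourciau [16] and Ioffe [11] obtain openness and distance estimates. In finite dimensions, Arutyunov, Izmailov and Zhukovskiy [2] construct a continuous right inverse, and Kondo [14] approximates the mapping by smooth fibrations. These results do not give a product structure for the mapping itself.

Clarke's implicit function theorem [6] gives one, but it requires an $\ell$-dimensional subspace on which all generalized derivatives are invertible. A convex family of surjections need not have such a subspace (Izmailov [12]). For min-type equations, its existence is studied by Jongen, Rückmann and Shikhman [13] and by Dorsch et al. [8], with the aim of extending the stability theory of Guddat, Jongen and Rückmann [10].

Our aim is to obtain the product structure without this subspace and without any differentiability or semismoothness. We show that in an infinite-dimensional Banach space, separable or not, every locally Lipschitz mapping into $\mathbb R^\ell$ satisfying the rank condition is locally a linear surjection up to a homeomorphism. Under the linear independence condition contained in (CQI), the same holds in all finite dimensions from $2^{\ell-1}+5$ on. Smaller dimensions are not settled here, and the homeomorphisms are not claimed to be Lipschitz.

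The idea is that the qualification uses only finitely many directions. The other directions are free, and they provide the general position required by theorems of Toruńczyk–West and Edwards. The distance estimate comes from a separate construction, a reversible version of Lyusternik's iteration.

Section 2 collects notation and the topological tools, and Section 3 reduces the problem to a global model. Sections 4 and 5 prove the linearization and the distance estimate in infinite dimensions. Section 6 treats finite dimensions, and Section 7 returns to (CQI) and positive multipliers.

## 2. Preliminaries

Let $X$ be a real Banach space. For a locally Lipschitz function $\varphi$, we write $\varphi^0(x;e)$ and $\partial\varphi(x)$ for Clarke's directional derivative and generalized gradient. Recall from [6] that $\varphi^0(x;e)$ is upper semicontinuous in $(x,e)$, is sublinear in $e$ and in $\varphi$, and satisfies $(-\varphi)^0(x;e)=\varphi^0(x;-e)$.

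Let $h:X\to\mathbb R^\ell$, $\ell\ge1$, be locally Lipschitz. We call $h$ *regular at $\bar x$ along a subspace $E$* if for every $\mu\ne0$ there is $e\in E$ with $\langle\mu,h\rangle^0(\bar x;e)<0$. For $E=X$ we simply say *regular*. This means that $0\notin\partial\langle\mu,h\rangle(\bar x)$ for all $\mu\neq0$. In finite dimensions, it says that every matrix in Clarke's generalized Jacobian has rank $\ell$.

We call $h$ *linearizable at $\bar x$* if there are a continuous linear surjection $A:X\to\mathbb R^\ell$ and a homeomorphism $\Psi$ between open neighborhoods of $0$ and $\bar x$ such that
$$\Psi(0)=\bar x,\qquad h(\Psi(x))=h(\bar x)+Ax .$$

Put $\mathbb S=\mathbb R^{\mathbb N}$ and $\mathbb I=[-1,1]^{\mathbb N}$, with the metric $\sup_{n\ge1}2^{-n}\min\{1,|a_n-a_n'|\}$. Finite products of metric spaces carry the maximum metric. The symbol $\cong$ means "homeomorphic". A mapping *over $P$* is one that commutes with given projections to $P$.

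We use four known theorems.

**Theorem A** (Anderson–Kadec, Bartle–Graves; see [3]). *Every separable infinite-dimensional Banach space is homeomorphic to $\mathbb S$, and $\mathbb S\times\mathbb I\cong\mathbb S$. For a closed subspace $Z'$ of a Banach space $Z$, we have $Z\cong (Z/Z')\times Z'$. Hence, if $\dim Z=\infty$, then $Z\cong Z\times\mathbb S\cong Z\times\mathbb I\cong Z\times\mathbb R^d$.*

**Theorem B** (a special case of Toruńczyk–West [18]). *Let $\Omega$ be a compact convex subset of a Banach space, and let $\mathcal E$ be a retract of $\Omega\times\mathbb I$ over $\Omega$. Suppose that for each $\varepsilon>0$ there are two continuous self-mappings of $\mathcal E$ over $\Omega$, within $\varepsilon$ of the identity, with disjoint images. Then $\mathcal E\cong\Omega\times\mathbb I$ over $\Omega$.*

**Theorem C** (Edwards; see [7]). *Let $g$ map a closed manifold $Y$ of dimension at least $5$ continuously onto a finite-dimensional metric space $F$. Suppose that each $g^{-1}(x)$ is contractible in each of its neighborhoods. Suppose also that any two continuous mappings of the $2$-disk into $F$ can be uniformly approximated by such mappings with disjoint images. Then $F\cong Y$.*

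**Theorem D** (Chapman–Ferry [5]). *A proper Hurewicz fibration from a locally compact metric space onto $\mathbb R^\ell$ is locally trivial if its fibers are closed manifolds of a fixed dimension at least $5$.*

A *gauge* on a metric space $P$ is a positive $1$-Lipschitz function. If $\vartheta:P\to(0,1]$ is locally bounded away from zero, then $p\mapsto\inf_{p'}\{\vartheta(p')+d(p,p')\}$ is a gauge not exceeding $\vartheta$. Thus a smallness requirement that can be met near each point by a positive constant can be met globally by a gauge. We use this repeatedly.

The next lemma is a form of the coordinate switching of Wong [19] and Anderson–Schori [1].

**Lemma 2.1.** *Let $\Sigma$ be $\mathbb S$ or $\mathbb I$, let $P$ be a metric space, and let $\gamma$ be a gauge on $P\times\Sigma$. There is a homeomorphism $\kappa:P\times\Sigma\times\Sigma\to P\times\Sigma$ over $P$ with $d(\kappa(p,a,t),(p,a))\le\gamma(p,a)$.*

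*Proof.* Let $\varrho_s$, $0\le s\le1$, be the plane rotations leading from the identity to $(t,a)\mapsto(a,-t)$, rescaled radially to preserve the maximum norm. For integers $n\ge0$ put
$$\Gamma_{n+s}(a,t)=\big(a_1,\dots,a_n,\ \varrho_s((-1)^nt_1,a_{n+1}),\ \varrho_s((-1)^nt_2,a_{n+2}),\dots\big).$$
The definitions agree at integer indices. The homeomorphisms $\Gamma_m:\Sigma^2\to\Sigma$ and their inverses are jointly continuous in $m$ and the point.

Put $r_n=2^n\gamma(p,(a_1,\dots,a_n,0,\dots))$. Then $r_n\to\infty$ and $r_{n+1}\ge2r_n-1$. Let $\omega(r)=\min\{1,(5-r)^+\}$, and let $N$ be the first index with $r_N>4$. The function
$$m(p,a)=\sum_{n\ge0}\omega(r_n)=N+\omega(r_N)$$
is continuous, has integer part $N$, and is determined by $p,a_1,\dots,a_N$.

Set $\kappa(p,a,t)=(p,\Gamma_{m(p,a)}(a,t))$. The first $N$ coordinates of $a$ are retained, so the inverse of $\kappa$ is $(p,b)\mapsto(p,\Gamma_{m(p,b)}^{-1}b)$. The displacement is at most $2^{-N-1}$, which is less than $\gamma(p,a)$ because $r_N>4$. □

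## 3. Regular constraint mappings

For the equality constraints, (CQI) implies the linear independence condition
$$0\notin\sum_{j=1}^\ell\mu_j\,\partial h_j(\bar x)\qquad(\forall\mu\ne0).\tag{3.1}$$

**Proposition 3.1.** *Under (3.1), $h$ is regular at $\bar x$ along a subspace of dimension at most $2^{\ell-1}$.*

*Proof.* Let $\sigma\in\{\pm1\}^\ell$ with $\sigma_1=1$. The convex hull of the sets $\sigma_j\partial h_j(\bar x)$ is weakly\* compact and misses $0$. Separation gives $e_\sigma\in X$ with $(\sigma_jh_j)^0(\bar x;e_\sigma)<0$ for all $j$. If $\mu\ne0$ and $\mu_j\sigma_j\ge0$ for all $j$, then $e_\sigma$ serves for $\mu$ and $-e_\sigma$ serves for $-\mu$. Take the span of the $e_\sigma$. □

The dimension cannot in general be reduced to $\ell$, however large $X$ is. Hence our results do not follow from Clarke's implicit function theorem. The example uses a standard sign pattern from [4].

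**Example 3.2.** Let $(\sigma_{ji})$ have the rows $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$. On $\mathbb R^4\times\mathbb R^{12}\times Z$, with $Z$ any Banach space, put
$$h_j(x,y,z)=\max_i(\sigma_{ji}x_i+|y_{ji}|)+\tfrac14\sum_i\sigma_{ji}x_i\qquad(j=1,2,3).$$
Every sign vector is a column up to sign, so (3.1) holds at $0$. Let $\mathcal A$ consist of the matrices $(\sigma_{ji}(\lambda_{ji}+\frac14))$, where each row of $(\lambda_{ji})$ is a probability vector. Averaging derivatives at points $(0,\pm y,0)$ shows that the generalized Jacobian at $0$ contains $(B,0,0)$ for every $B\in\mathcal A$. Regularity along a three-dimensional subspace would therefore give a hyperplane of $\mathbb R^4$ containing none of the lines $\ker B$.

By the sign pattern, each of these lines has exactly one ray with at least three positive coordinates. This ray depends continuously on $B$, so all these rays would lie strictly on one side of the hyperplane. But they include the four permutations of $(-3,1,1,1)$: if $-3$ is in position $i$, take $\lambda_{jm}=1$ for the index $m\ne i$ with $\sigma_{jm}=\sigma_{ji}$. These four vectors sum to zero, a contradiction.

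We now introduce the global model. Fix a finite-dimensional subspace $E\subset X$, a constant $K$, and an odd continuous mapping $\nu$ from the Euclidean unit sphere of $\mathbb R^\ell$ into $E$. For $Y=X$ or $Y=E$, let $\mathcal H(Y)$ be the set of $K$-Lipschitz mappings $\varphi:Y\to\mathbb R^\ell$ such that
$$\langle\mu,\varphi(x+t\nu(\mu))-\varphi(x)\rangle\ge t\qquad(x\in Y,\ t\ge0,\ |\mu|=1).\tag{3.2}$$
We give it the topology of uniform convergence. It is closed and convex, and it is invariant under translations of the variable and of the value. Membership in it is a local property.

**Lemma 3.3.** *Let $h$ be regular at $0$ along $E_0$, with $h(0)=0$. One can choose $E\subset E_0$, $K$, $\nu$, a closed complement $Z$ of $E$, and a continuous linear surjection $A:X\to\mathbb R^\ell$ vanishing on $Z$, with the following property. For each small $\rho>0$, some $\tilde h\in\mathcal H(X)$ equals $h$ near $0$ and equals $A$ for $\|x\|\ge\rho$.*

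*Proof.* For each unit $\mu$ choose $e\in E_0$ with $\langle-\mu,h\rangle^0(0;e)<-2$. The same $e$ serves for nearby $\mu$. A finite partition of unity gives a continuous choice $\nu_1(\mu)$ with values in a finite-dimensional $E\subset E_0$. The mapping $-\nu_1(-\mu)$ satisfies the same inequality. Hence so does the odd mapping $\nu(\mu)=\frac12(\nu_1(\mu)-\nu_1(-\mu))$.

By upper semicontinuity and compactness, $\langle-\mu,h\rangle^0(x;\nu(\mu))<-2$ for all unit $\mu$ and all $x$ in a ball about $0$ on which $h$ is Lipschitz. Let $A$ be the derivative of $h|_E$ at a point of differentiability in this ball, extended by zero on a closed complement $Z$. Then $\langle\mu,A\nu(\mu)\rangle\ge2$, so $A$ is onto. Put
$$\chi(r)=\min\{1,\eta\log^+(\rho/r)\},\qquad\chi(0)=1,\tag{3.3}$$
and $\tilde h(x)=Ax+\chi(\|x\|)(h(x)-Ax)$.

We have $|h(x)-Ax|\le K_0\|x\|$ on the ball, and $r|\chi'(r)|\le\eta$. Hence $\tilde h$ is Lipschitz, with a constant independent of $\rho$. Along every line in the direction $\nu(\mu)$, the derivative of $\langle\mu,\tilde h\rangle$ is almost everywhere at least $2-\eta K_0\|\nu(\mu)\|$. This is at least $1$ for small $\eta$. □

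Put $\lambda=K\max\|\nu\|\ge1$ and $q=(1-\lambda^{-2})^{1/2}<1$. Define $v(y)=\lambda^{-2}|y|\,\nu(y/|y|)$ and $v(0)=0$. The mapping $v$ is odd and continuous, and $\|v(y)\|\le c_0|y|$ for a constant $c_0$.

For $\varphi\in\mathcal H(Y)$, the increment $\Delta=\varphi(x+v(y))-\varphi(x)$ satisfies $\langle y,\Delta\rangle\ge\lambda^{-2}|y|^2$ and $|\Delta|\le\lambda^{-1}|y|$. Therefore
$$|\varphi(x+v(y))-\varphi(x)-y|\le q|y|.\tag{3.4}$$
Consequently Lyusternik's iteration $x_0=x$, $x_{k+1}=x_k+v(u-\varphi(x_k))$ converges geometrically. Its limit $R(\varphi,u,x)$ is jointly continuous and satisfies
$$\varphi(R)=u,\qquad R-x\in E,\qquad\|R-x\|\le\frac{c_0}{1-q}\,|\varphi(x)-u|.\tag{3.5}$$

In Sections 4–6 we take $\bar x=0$ and $h(0)=0$, and we replace $h$ by $\tilde h$. Write $E=\mathbb R^d\times\mathbb R^\ell$ with $A(\xi,y)=y$, and put $D=\{|\xi|\le1,\ |y|\le1\}$. We choose $\rho$ so small that $h=A$ outside $(\operatorname{int}D)+Z$, the interior being taken in $E$.

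## 4. Linearization in infinite dimensions

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space. If a locally Lipschitz mapping $h:X\to\mathbb R^\ell$ is regular at $\bar x$, then it is linearizable at $\bar x$. In particular, this holds under (3.1).*

*Proof.* Let $U=\{u:|u|<\frac12\}$ and $N=(D+Z)\cap h^{-1}(U)$. We shall prove that
$$N\cong U\times Z\quad\text{over }U,\tag{4.1}$$
where $N$ is mapped to $U$ by $h$. This suffices. Indeed, $N$ is a neighborhood of $0$, and $Z\cong\mathbb R^d\times Z=\ker A$ by Theorem A. It then remains to translate in $\ker A$ and restrict to the interior of $N$.

*Step 1: a universal family.* Let $\Omega$ be the set of pairs $\omega=(\varphi,u)$ with $\varphi\in\mathcal H(E)$, $\varphi=A$ outside $\operatorname{int}D$, and $|u|\le\frac12$. By the Arzelà–Ascoli theorem, it is a compact convex subset of $C(D,\mathbb R^\ell)\times\mathbb R^\ell$. Put
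$$F_\omega=\{e\in D:\varphi(e)=u\},\qquad\mathcal F=\{(\omega,e):e\in F_\omega\}.$$
If $\varphi(\xi,y)=u$ and $(\xi,y)\notin\operatorname{int}D$, then $y=u$ and $|\xi|\ge1$. Hence $R$, followed by $(\xi,y)\mapsto(\xi/\max\{1,|\xi|\},y)$, retracts $\Omega\times D$ onto $\mathcal F$ over $\Omega$.

Thus $\mathcal F\times\mathbb I$ is a retract of $\Omega\times D\times\mathbb I\cong\Omega\times\mathbb I$ over $\Omega$. Replacing a remote coordinate of $\mathbb I$ by $1$ or by $-1$ gives the two mappings required in Theorem B. We obtain homeomorphisms
$$\alpha_\omega:F_\omega\times\mathbb I\to\mathbb I$$
which, with their inverses, are jointly continuous in $\omega$ and the point.

Fix a homeomorphism $\zeta:Z\times\mathbb I\to Z$. Put $P=U\times Z$ and $W=P\times\mathbb I$. To $w=(u,z,b)\in W$ assign the pair $(h(\cdot+\zeta(z,b))|_E,u)\in\Omega$. This assignment is continuous, and we write $F_w$ and $\alpha_w$ accordingly. We may identify
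$$N=\{(w,e)\in W\times D:e\in F_w\}$$
and use the product metric. The projection $N\to P$ is proper. The mappings $\alpha_w$ give $N\times\mathbb I\cong P\times\mathbb I\times\mathbb I$ over $P$. By Theorem A, (4.1) will follow once we show that $N\times\mathbb I\cong N$ over $P$. We do this by Bing's shrinking method (see [7]).

*Step 2: shrinking.* Let $\pi:N\times\mathbb I\to N$ be the projection, and let $\varepsilon$ be a gauge on $P$. We construct a homeomorphism $\sigma$ of $N\times\mathbb I$ over $P$ such that, over each $p$,
$$d(\pi\sigma,\pi)\le\varepsilon(p),\qquad\operatorname{diam}(\pi\sigma)^{-1}(n)\le\varepsilon(p)\quad\text{for every point }n.\tag{4.2}$$

Put $T_{w,w'}=\alpha_{w'}^{-1}\alpha_w$. This is the identity when $w=w'$. By properness there is a gauge $\varepsilon_1\le\varepsilon/4$ on $P$ with the following property. If $w,w'$ lie over $p$ and $d(w,w')\le2\varepsilon_1(p)$, then $T_{w,w'}$ moves the $e$-coordinate by at most $\varepsilon(p)/4$.

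Lemma 2.1 gives a homeomorphism $\kappa_1:W\times\mathbb I\to W$ over $P$, within $\varepsilon_1$ of the projection. Choose a gauge $\varepsilon_2\le\varepsilon_1$ such that, over each $p$, the mapping $\kappa_1^{-1}$ takes sets of diameter at most $2\varepsilon_2(p)$ to sets of diameter at most $\varepsilon(p)/4$. Let $\kappa_2:W\times\mathbb I\to W$ be a homeomorphism over $P$ within $\varepsilon_2$ of the projection. Finally, let $\kappa_0:W\times\mathbb I^2\to W\times\mathbb I$ be a homeomorphism over $W$ within $\varepsilon/4$ of $(w,a,t)\mapsto(w,a)$.

Using $\kappa_0$, write the points of $N\times\mathbb I$ as $(w,a,t,e)$ with $e\in F_w$. Define $\sigma(w,a,t,e)=(w',a',t',e')$ by
$$\kappa_2(w',a')=\kappa_1(w,a),\qquad(e',t')=T_{w,w'}(e,t).$$
This is a homeomorphism over $P$. We have $d(w,w')\le2\varepsilon_1$ and $\|e-e'\|\le\varepsilon/4$, which gives the first part of (4.2).

Now fix $(w',e')$. Then $\kappa_1(w,a)$ is within $\varepsilon_2$ of $w'$, so $(w,a)$ ranges over a set of diameter at most $\varepsilon/4$. The original $\mathbb I$-coordinate is within $\varepsilon/4$ of $a$, and $e$ is within $\varepsilon/4$ of $e'$. This gives the second part of (4.2).

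*Step 3: passage to the limit.* We define homeomorphisms $\theta_k$ of $N\times\mathbb I$ over $P$ and gauges $\delta_k$ on $P$, starting with $\theta_0=\mathrm{id}$ and $\delta_0=1$. Put $\pi_k=\pi\theta_k$.

Given these up to index $k$, choose a gauge $\varepsilon\le2^{-k-2}\min_{j\le k}\delta_j$. Take it so small that, over each $p$, the mapping $\theta_k^{-1}$ takes sets of diameter at most $\varepsilon(p)$ to sets of diameter at most $1/(k+2)$. Set $\theta_{k+1}=\sigma\theta_k$, with $\sigma$ as in (4.2).

The point preimages of $\pi_{k+1}$ have diameter at most $1/(k+2)$. By properness there is a gauge $\delta_{k+1}$ such that, for $m,m'$ over $p$,
$$d(\pi_{k+1}m,\pi_{k+1}m')\le\delta_{k+1}(p)\ \Longrightarrow\ d(m,m')\le\frac1{k+1}.\tag{4.3}$$

The mappings $\pi_k$ converge uniformly to a continuous mapping $\pi_\infty$ over $P$, and $d(\pi_\infty,\pi_k)\le\delta_k/2$. By (4.3), $\pi_\infty$ is injective. It is surjective because each $\pi_k$ is surjective and the fibers over $P$ are compact. It is closed because $N\times\mathbb I\to P$ is proper. Hence it is a homeomorphism, and (4.1) follows. □

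## 5. The Lyusternik estimate

The retraction $R$ satisfies the distance estimate (3.5), but it need not be injective on a level set. The homeomorphism (4.1) comes with no estimate. We now obtain both properties together.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, put $F=h^{-1}(h(\bar x))$. There are open neighborhoods $V$ of $\bar x$ in $F$ and $U_0$ of $0$ in $\mathbb R^\ell$, a constant $c$, and a homeomorphism $\Phi$ of $V\times U_0$ onto an open neighborhood of $\bar x$ in $X$, such that*
$$h(\Phi(x,u))=h(\bar x)+u,\qquad\|\Phi(x,u)-x\|\le c|u|\qquad(x\in V,\ u\in U_0).$$

We first make Lyusternik's iteration reversible by recording its corrections in an auxiliary sequence. The use of a triangular bijection of sequences is inspired by Toruńczyk [17]. Let $\Lambda$ be the Banach space of sequences $t=(t_k)_{k\ge0}$ in $E$ with $\|t\|=\sum\|t_k\|<\infty$.

**Lemma 5.2.** *For $\varphi,\varphi'\in\mathcal H(E)$ there is a homeomorphism $\tau_{\varphi,\varphi'}:(x,t)\mapsto(x',t')$ of $E\times\Lambda$, with inverse $\tau_{\varphi',\varphi}$, such that*
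$$\varphi'(x')=\varphi(x),\qquad\|x'-x\|\le\|t'-t\|\le c_1\big(\sup|\varphi-\varphi'|+\|t\|\big).$$
*It is jointly continuous in $(\varphi,\varphi',x,t)$, and $c_1$ depends only on $K$ and $\nu$.*

*Proof.* Put $x_k=x-\sum_{j\ge k}t_j$, so that $x_{k+1}=x_k+t_k$. Starting from $x_0'=x_0$, define
$$y_k=\varphi(x_k)-\varphi'(x_k'),\qquad t_k'=t_k+v(y_k),\qquad x_{k+1}'=x_k'+t_k'.\tag{5.1}$$
By (3.4) and the Lipschitz property, $|y_{k+1}|\le q|y_k|+2K\|t_k\|$. Hence
$$\sum_{k\ge n}|y_k|\le\frac1{1-q}\Big(|y_n|+2K\sum_{k\ge n}\|t_k\|\Big).\tag{5.2}$$
Thus $t'\in\Lambda$, the limit $x'=\lim x_k'$ exists, and $\varphi'(x')=\varphi(x)$. Since $x'-x=\sum v(y_k)$, the estimate follows from (5.2) with $n=0$.

Apply the same procedure to $(x',t')$, with $\varphi$ and $\varphi'$ interchanged. Because $v$ is odd, induction shows that it produces the errors $-y_k$ and recovers $t_k$ and $x_k$. This proves the assertion about the inverse.

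Along a convergent sequence of data, each $y_k$ converges, and (5.2) makes the tails uniformly small. This proves continuity. □

The displacement in Lemma 5.2 grows with $\|t\|$. We remove this dependence by the wrapping device of Edwards and Kirby [9].

**Lemma 5.3.** *For $\varphi,\varphi'\in\mathcal H(E)$ and $\varepsilon>0$ with $\sup|\varphi-\varphi'|\le\varepsilon$, there is a homeomorphism $T:(x,t)\mapsto(x',t')$ of $E\times\mathbb S$ with*
$$\varphi'(x')=\varphi(x),\qquad\|x'-x\|\le c_2\varepsilon.$$
*Both $T$ and $T^{-1}$ are jointly continuous in $(\varphi,\varphi',\varepsilon)$ and the point, and $c_2$ depends only on $K$ and $\nu$.*

*Proof.* Extend $\tau_{\varphi,\varphi'}$ to $E\times\Lambda\times(0,\infty)$ by keeping the last coordinate $s$ fixed. Put $\beta=1+2c_1$ and define the *height*
$$r=\log_\beta\frac{\|t\|+s}{\varepsilon}.$$
In the coordinates $(x,t/s,r)$ we obtain a homeomorphism $\psi$ of $Y\times\mathbb R$, where $Y=E\times\Lambda$. By Lemma 5.2, the heights $r$ and $r'$ of a point and its image satisfy
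$$r'\le\max\{r,0\}+1,\qquad r\le\max\{r',0\}+1.\tag{5.3}$$

Choose increasing homeomorphisms $\alpha_1,\alpha_2$ of $\mathbb R$ as follows. The mapping $\alpha_1$ is the identity outside $[2,7]$, and $\alpha_1(3)=6$. The mapping $\alpha_2$ is the identity on $(-\infty,4]$ and equals $\Theta(r)=r+4$ on $[5,\infty)$. Let $\alpha_1,\alpha_2,\Theta$ act on the height only, and put
$$G=\psi\,\alpha_1\,\psi^{-1}\alpha_2\,\psi .$$
By (5.3), $G=\psi\alpha_1$ at heights at most $3$, and $G=\Theta\psi$ at heights at least $6$. In particular, $G(y,6)=\Theta G(y,3)$.

Put $B=\psi(Y\times[6,\infty))$. Then $G$ maps $Y\times[3,6)$ onto $B\setminus\Theta B$. Moreover,
$$Y\times[7,\infty)\subset B\subset Y\times[5,\infty),$$
so the sets $\Theta^n(B\setminus\Theta B)$, $n\in\mathbb Z$, partition $Y\times\mathbb R$. Therefore
$$T(y,r+3n)=\Theta^nG(y,r)\qquad(3\le r\le6,\ n\in\mathbb Z)$$
defines a continuous bijection of $Y\times\mathbb R$. Its inverse is continuous on each of the closed sets $\Theta^nG(Y\times[3,6])$. These form a locally finite cover, since the $n$-th set has heights in $[5+4n,11+4n]$. The same argument on the product with the parameter space gives joint continuity.

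Changes of height do not move $x$, so $\varphi'(x')=\varphi(x)$. Each value of $T$ involves three applications of $\psi^{\pm1}$, all at heights at most $12$. Hence $\|x'-x\|\le3c_1(1+\beta^{12})\varepsilon$. Finally, $\Lambda\times\mathbb R\cong\mathbb S$ by Theorem A. □

*Proof of Theorem 5.1.* Put $U^*=U\setminus\{0\}$, $N_0=N\cap h^{-1}(0)$ and $N^*=N\setminus N_0$. By (4.1) and Theorem A, both $N^*$ and $U^*\times N_0$ are homeomorphic over $U^*$ to $(U^*\times Z)\times\mathbb S$. Lemma 2.1, with sufficiently small gauges, gives homeomorphisms over $U^*$
$$\kappa:N^*\times\mathbb S\to N^*,\qquad\kappa^0:U^*\times N_0\times\mathbb S\to U^*\times N_0.$$
Over each $u$, both move the $X$-coordinate by at most $|u|$ in norm.

For $u\in U^*$, apply Lemma 5.3 on each slice $E+z$, with
$$\varphi=h(\cdot+z)|_E,\qquad\varphi'=\varphi-u,\qquad\varepsilon=|u|.$$
This gives homeomorphisms $T_u$ of $X\times\mathbb S$ that increase $h$ by exactly $u$ and move the $X$-coordinate by at most $c_2|u|$. They and their inverses are jointly continuous.

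For small $x\in N_0$ and small $u\neq0$, write $(u,x)=\kappa^0(u,x_1,t)$ and put
$$\Phi(x,u)=\kappa(T_u(x_1,t)),\qquad\Phi(x,0)=x.$$
This is well defined because $N$ is a neighborhood of $0$. We have $h(\Phi(x,u))=u$ and $\|\Phi(x,u)-x\|\le(c_2+2)|u|$. The estimate gives continuity at $u=0$.

For $x'$ near $0$ with $h(x')\ne0$, reversing the three steps produces a point $\Pi(x')\in N_0$ within $(c_2+2)|h(x')|$ of $x'$. Put $\Pi(x')=x'$ when $h(x')=0$. Then $\Phi$ and $(\Pi,h)$ are continuous and mutually inverse near the base points. Restricting $\Phi$ to a small product neighborhood completes the proof. □

## 6. Linearization in finite dimensions

In finite dimensions, five free directions take the place of the Hilbert cube.

**Theorem 6.1.** *Let $\dim X<\infty$, and let a locally Lipschitz mapping $h:X\to\mathbb R^\ell$ be regular at $\bar x$ along a subspace of codimension at least $5$. Then $h$ is linearizable at $\bar x$. In particular, this holds under (3.1) whenever $\dim X\ge2^{\ell-1}+5$.*

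*Proof.* In the model of Section 3 we have $Z=\mathbb R^m$ with $m\ge5$. Repeat the compactly supported mapping $h-A$ periodically along a coarse lattice $a\mathbb Z^{d+m}\subset\ker A$. The new mapping still belongs to $\mathcal H(X)$ and is unchanged near $0$. It induces a proper mapping
$$h:Y=\mathbb T^d\times\mathbb R^\ell\times\mathbb T^m\to\mathbb R^\ell.$$
The retraction $R$ descends to $Y$. A path $u(t)$ starting at $h(x)$ lifts to $R(h,u(t),x)$, continuously in the data. Hence $h$ is a surjective Hurewicz fibration. By Theorem D, it suffices to show that each fiber $F=h^{-1}(u)$ is a closed manifold of dimension $d+m$. We verify the hypotheses of Theorem C.

Let $h_\varepsilon$, $0<\varepsilon\le1$, be the usual mollifications. They belong to $\mathcal H(X)$, and
$$|h_\varepsilon-h|\le K\varepsilon,\qquad|\partial_\varepsilon h_\varepsilon|\le K.$$
By (3.2), the derivatives $Dh_\varepsilon$ are surjective and have uniformly bounded Moore–Penrose inverses $Dh_\varepsilon^+$. So $F_\varepsilon=h_\varepsilon^{-1}(u)$ is a closed smooth manifold of dimension $d+m$. The flow of the bounded equation
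$$\frac{dx}{d\varepsilon}=-Dh_\varepsilon(x)^+\,\partial_\varepsilon h_\varepsilon(x)$$
gives diffeomorphisms $g_\varepsilon:F_1\to F_\varepsilon$. They converge to a continuous mapping $g:F_1\to F$, with $d(g_\varepsilon,g)\le c\varepsilon$. By (3.5), each point of $F$ is within $O(\varepsilon)$ of $F_\varepsilon$. Hence $g$ is onto.

Fix $x\in F$ and put $\Gamma=g^{-1}(x)$. The set $g_\varepsilon(\Gamma)$ lies in the closed ball of radius $c\varepsilon$ about $x$. Contract it to $x$ along segments and apply $R(h_\varepsilon,u,\cdot)$. This contracts $g_\varepsilon(\Gamma)$ inside $F_\varepsilon$, within a distance $c'\varepsilon$ of $x$. Pulling back by $g_\varepsilon$, we contract $\Gamma$ inside the $g$-preimage of the closed ball of radius $(c+c')\varepsilon$ about $x$. For small $\varepsilon$, this preimage lies in any prescribed neighborhood of $\Gamma$.

Finally, take two continuous mappings of the $2$-disk into $F$. Since $m\ge5$, an arbitrarily small perturbation makes the images of their $\mathbb T^m$-components disjoint. Now apply $R(h,u,\cdot)$. By (3.5), it returns both disks to $F$, moves them only slightly, and leaves the $\mathbb T^m$-components unchanged. The resulting disks are disjoint.

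Theorem C gives $F\cong F_1$, which proves the first assertion. The second follows from Proposition 3.1. □

## 7. The constraint qualification (CQI) and positive multipliers

Let $L=\{1,\dots,r\}$ with $r\ge2$, let $I$ be finite, and let $J=\{1,\dots,\ell\}$, where now $\ell=0$ is allowed. Consider the problem of [15], with locally Lipschitz data:
$$\text{(MP)}\qquad\min\,(f_k(x))_{k\in L}\quad\text{subject to}\quad g_i(x)\le0\ (i\in I),\quad h(x)=0,\quad x\in C.$$
Throughout this section we assume that *$C$ is closed and convex with nonempty interior, and $2^\ell+5\le\dim X\le\infty$.*

Fix a feasible point $\bar x$ and a nonempty set $L'\subset L$. List the functions $f_k-f_k(\bar x)$, $k\in L'$, and $g_i$, $i\in I$, as $\varphi_1,\dots,\varphi_p$. Put
$$Q_{L'}(b,u)=\{x\in C:\varphi_i(x)\le b_i\ (1\le i\le p),\ h(x)=u\},\qquad Q_{L'}=Q_{L'}(0,0).$$
The sets $Q_s$ and $Q$ of [15] correspond to $L'=L\setminus\{s\}$ and $L'=L$.

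We say that CQ$(L')$ holds if the relation
$$0\in\sum_{i:\,\varphi_i(\bar x)=0}\lambda_i\partial\varphi_i(\bar x)+\sum_{j\in J}\mu_j\partial h_j(\bar x)+N(C;\bar x),\qquad\lambda_i\ge0,\tag{7.1}$$
forces all $\lambda_i$ and $\mu_j$ to vanish. Here $N(C;\bar x)$ is the normal cone. Thus (CQI) says that CQ$(L\setminus\{s\})$ holds for every $s\in L$.

A *$\delta$-perturbation* of $\varphi$ is a locally Lipschitz function $\tilde\varphi$ such that $|\tilde\varphi-\varphi|\le\delta$ and
$$\tilde\varphi^0(x;e)\le\sup_{\|y-x\|\le\delta}\varphi^0(y;e)+\delta\|e\|\qquad(x,e\in X).$$
For smooth functions this corresponds to closeness in $C^1$.

A *model set* is a relatively open subset of a closed half-space in a closed subspace of codimension $\ell$ in $X$. We call $Q_{L'}$ a *stable manifold at $\bar x$* if there are $\rho,\delta>0$ with the following property. Whenever the $\varphi_i$ and $h_j$ are replaced by $\delta$-perturbations, each point of the resulting set within $\rho$ of $\bar x$ has an open neighborhood in that set homeomorphic to a model set.

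The next theorem is a local Lipschitz counterpart of the stability theorem in [10].

**Theorem 7.1.** *Under the assumptions of this section, CQ$(L')$ holds if and only if $Q_{L'}$ is a stable manifold at $\bar x$. In that case, an open neighborhood of $(\bar x,0,0)$ in*
$$\{(x,b,u):x\in Q_{L'}(b,u)\}$$
*is homeomorphic over $U_1$ to $V\times U_1$, where $V$ is a model set and $U_1$ is a neighborhood of $(b,u)=(0,0)$.*

*Proof.* Let $\varphi_0$ be the Minkowski functional of $C$ about an interior point, minus $1$. It is convex and Lipschitz, and $C=\{\varphi_0\le0\}$. If $\varphi_0(\bar x)=0$, then $\partial\varphi_0(\bar x)\subset N(C;\bar x)\setminus\{0\}$. Put $I_0=\{i\ge0:\varphi_i(\bar x)=0\}$. This set is nonempty because $L'$ is.

Assume CQ$(L')$. As in Proposition 3.1, separation gives for each $\sigma\in\{\pm1\}^\ell$ a vector $e_\sigma$ with
$$\varphi_i^0(\bar x;e_\sigma)<0\quad(i\in I_0),\qquad(\sigma_jh_j)^0(\bar x;e_\sigma)<0\quad(j\in J).\tag{7.2}$$
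With $b_0=0$, define on $X\times\mathbb R^p$
$$H(x,b)=\Big(\max_{i\in I_0}(\varphi_i(x)-b_i),\ h(x),\ b\Big).$$

We claim that $H$ is regular at $(\bar x,0)$ along $\operatorname{span}\{e_\sigma\}\times\mathbb R^p$. Let $(\lambda,\mu,\eta)$ be a nonzero multiplier. If $(\lambda,\mu)=0$, use the direction $(0,-\eta)$. If $(\lambda,\mu)\ne0$ and $\lambda\ge0$, use $(e_\sigma,0)$, where $\sigma_j\mu_j\ge0$ for all $j$. If $\lambda<0$, use $(-e_\sigma,0)$, where $\sigma_j\mu_j\le0$ for all $j$. This proves the claim.

The subspace has codimension at least $5$, so $H$ is linearizable by Theorem 4.1 or Theorem 6.1. Near $(\bar x,0)$, the condition $x\in Q_{L'}(b,u)$ says that the first component of $H$ is nonpositive and that $h(x)=u$. This proves the product assertion.

By upper semicontinuity, the finitely many inequalities (7.2) persist on a fixed ball about $\bar x$ for all $\delta$-perturbations with small $\delta$. The constraints outside $I_0$ remain inactive on a possibly smaller ball. At any point of the perturbed set in this ball, we repeat the preceding argument with the indices active at that point. If there are none, we omit the first component of $H$. Hence $Q_{L'}$ is a stable manifold at $\bar x$.

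Conversely, take $\bar x=0$ and suppose that (7.1) has a nonzero solution:
$$\sum\lambda_i\xi_i+\sum\mu_j\eta_j+\zeta=0,\qquad\xi_i\in\partial\varphi_i(0),\quad\eta_j\in\partial h_j(0),\quad\zeta\in N(C;0).$$
With $\chi=\chi(\|x\|)$ as in (3.3), replace the active functions $\varphi_i$, $i\ge1$, and the functions $h_j$ by
$$\tilde\varphi_i=(1-\chi)\varphi_i+\chi\big(\langle\xi_i,x\rangle+\|x\|^2\big),\qquad
\tilde h_j=(1-\chi)h_j+\chi\big(\langle\eta_j,x\rangle+\operatorname{sgn}(\mu_j)\|x\|^2\big).$$
As in Lemma 3.3, the variation of $\chi$ contributes $O(\eta)\|e\|$ to the directional derivatives. The quadratic terms contribute $O(\rho)\|e\|$. Since $\langle\xi_i,e\rangle\le\varphi_i^0(0;e)$ and $\langle\eta_j,e\rangle\le h_j^0(0;e)$, these are $\delta$-perturbations for any given $\delta$, once the parameters $\eta$ and $\rho$ in (3.3) are small.

The origin belongs to the perturbed set. Any point $x$ of that set near $0$ satisfies
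$$0\ge\sum\lambda_i\tilde\varphi_i(x)+\sum\mu_j\tilde h_j(x)=-\langle\zeta,x\rangle+\Big(\sum\lambda_i+\sum|\mu_j|\Big)\|x\|^2 .$$
As $\langle\zeta,x\rangle\le0$, this forces $x=0$. So the origin is isolated, whereas model sets have no isolated points. □

**Corollary 7.2.** *Under the assumptions of this section, the following hold at every feasible point $\bar x$.*

(a) *(CQI) holds if and only if every $Q_s$, $s\in L$, is a stable manifold at $\bar x$.*

(b) *Suppose that (CQI) holds. Then $Q$ fails to be a stable manifold at $\bar x$ if and only if there are $\tau_k>0$ $(k\in L)$, $\lambda_i\ge0$ $(i\in I)$ and $\mu_j\in\mathbb R$ $(j\in J)$ with $\lambda_ig_i(\bar x)=0$ and*
$$0\in\sum_{k\in L}\tau_k\partial f_k(\bar x)+\sum_{i\in I}\lambda_i\partial g_i(\bar x)+\sum_{j\in J}\mu_j\partial h_j(\bar x)+N(C;\bar x).$$

*Proof.* Part (a) is Theorem 7.1 with $L'=L\setminus\{s\}$. For (b), Theorem 7.1 shows that $Q$ fails to be a stable manifold exactly when the displayed inclusion has a nonzero solution with $\tau\ge0$, $\lambda\ge0$ and $\lambda_ig_i(\bar x)=0$. Under (CQI), no $\tau_s$ can vanish in such a solution. □

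If (CQI) holds and positive multipliers do not exist, Theorem 7.1 shows that $Q_L(b,0)$ has points near $\bar x$ for all small $b$. Taking $b$ negative shows that $\bar x$ is not a local Pareto minimizer. In the present setting, the multiplier rule of [15, Theorem 3.1] is therefore a consequence of the product structure.
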